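# Learning an Exactly Optimal Commitment with the Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A defender who does not know the attacker's payoffs in a Stackelberg security game can try out strategies and watch which targets are attacked. We determine, up to a constant factor, how many such queries are needed. For games with $n$ targets and representation length $L$, we give a deterministic algorithm that finds an *exactly* optimal strategy with $O(L/\log n)$ queries. It assumes nothing about the size of the best-response regions. More precisely, it makes $O(k+k\log a/\log(k+1))$ queries, where $a$ bounds the denominators of the payoffs and $k$ is the number of targets that an optimal strategy must cover. This bound does not depend on $n$. We prove a matching lower bound, which holds even for randomized algorithms that are allowed constant error.

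## 1 Introduction

Security agencies use Stackelberg games to plan randomized patrols [10]. The defender commits to a distribution over deployments, and the attacker then picks the target that suits him best. A good commitment depends on the attacker's payoffs, which are seldom known. Letchford et al. [7] proposed learning it from *best-response queries*, in which the defender plays a strategy and observes the attacked target.

Blum, Haghtalab and Procaccia [2] showed that polynomially many queries suffice in security games. Suppose there are $n$ targets and the payoff coefficients have denominators at most $a$, so that the representation length is $L=n\log n+n\log a$. With probability $1-\delta$, their algorithm finds an $\epsilon$-optimal strategy using $O(n^{6.5}(L+\log\frac{n}{\epsilon\delta}))$ queries. It requires every nonempty best-response region to contain a ball of radius $2^{-L}$. Peng et al. [8] reduced the dependence on $n$ to cubic, under a minimum-volume assumption.

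The best bound we know of is that of the CLINCH algorithm of Haghtalab, Lykouris, Nietert and Wei [4]. It reaches an $\epsilon$-optimal strategy with $O(n\log\frac{Cn}{\omega\epsilon})$ queries, where the attacker's slopes have magnitude in $[1/C,C]$ and every nonempty region has width at least $\omega$. In the present model $C$ can be as large as $a$. So even for constant $\omega$, this bound is of order $L+n\log(1/\epsilon)$. Bacchiocchi et al. [1] dispense with volume assumptions in general Stackelberg games, but their bound grows with the number of pure leader strategies, which can be exponential here.

**Our approach and results.** We learn an exactly optimal strategy, deterministically and with no ball, volume or width assumption, using
$$O\Big(k+\frac{k\log a}{\log(k+1)}\Big)$$
queries. Here $k\le n$ is the number of targets that an optimal strategy must cover, and it is not known in advance. The bound is always $O(L/\log n)$, and we show that it is optimal. The algorithm has three ingredients.

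- We use one target as a ruler and measure $s$ other targets against it together. A single pass of $O(s)$ queries yields $\Omega(\log s)$ bits about each of them.
- Some targets are attacked only after the others have been covered very accurately, so a group to measure is not available at the outset. We give a search that collects new targets in groups, and whose cost telescopes over the whole run.
- Targets that are equally attractive when uncovered may have extremely thin regions. We measure these at a scale computed from the defender's constraints, at a cost independent of that scale.

Several ideas come from earlier work. The water-filling form of the optimum appears in [5, 6] and, in the generality we need, in [4, Proposition 3.5]. CLINCH also reads each attack as a lower bound on the optimal coverage of the attacked target. Growing a set of discovered targets and rounding estimates to exact fractions both occur in [2]. Speedups from multiway comparisons have been studied in convex optimization [9].

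## 2 Preliminaries

We use the model of [2]. The targets are $T=\{1,\dots,n\}$. Each of the defender's resources can be assigned to one of its *schedules*, which are sets of targets, and every subset of one of its schedules is again one of its schedules. A mixed strategy induces a vector $\mathbf p\in[0,1]^n$ of coverage probabilities, and we identify it with that vector. Let $\mathcal P$ be the polytope of these *implementable* vectors, and let $\preceq$ be the coordinatewise order. We use two properties.

- If $\mathbf 0\preceq\mathbf q\preceq\mathbf p\in\mathcal P$, then $\mathbf q\in\mathcal P$ [2, Lemma 2].
- Every target can be defended, so every unit vector $\mathbf e_t$ lies in $\mathcal P$. The ball hypothesis of [2] implies this, since otherwise $\mathcal P$ has no interior.

If target $t$ is attacked while covered with probability $z$, the attacker receives $U_a(t,z)=v_t-w_tz$, where $w_t>0$. The defender receives $U_d(t,z)$, which is linear and strictly increasing in $z$. All payoffs lie in $[-1,1]$, and the coefficients are rational with denominators at most $a$. The learner knows $\mathcal P$ and $a$, but not $v_t$ or $w_t$.

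A *query* is a vector $\mathbf p\in\mathcal P$, and the *response* is a target maximizing $U_a(t,p_t)$. As in [2], optimality of a strategy is defined with ties broken in the defender's favor. While our algorithm is learning, ties may be broken arbitrarily. We write $\log$ for $\log_2$ and $u^+$ for $\max(u,0)$.

## 3 Problem Formulation and Technical Approach

Responses do not reveal the scale or the origin of the attacker's payoffs, so we first normalize them. Query $\mathbf 0$ and call the response target 1. Then $v_1\ge v_t$ for all $t$. Define the *floor*, *width* and *height* of target $t$ by
$$\alpha_t=\frac{v_1-v_t}{w_1}\ge0,\qquad \beta_t=\frac{w_1}{w_t},\qquad H_t(z)=\alpha_t+\frac z{\beta_t}.$$
Since $U_a(t,z)=v_1-w_1H_t(z)$, **the attacker chooses a target of minimum height**. We call this minimum, $\lambda(\mathbf p)=\min_tH_t(p_t)$, the *level* of $\mathbf p$. Target 1 can serve as a ruler because $H_1(z)=z$.

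Throughout, let
$$B=2a^3,\qquad \tau=B^{-2},\qquad \eta=B^{-7}.$$
Each $w_t$ lies in $[1/a,2]$ and has numerator at most $2a$. Hence $\beta_t\in[1/B,B]$, and both $\alpha_t$ and $\beta_t$ have denominators at most $B$. Distinct fractions of this kind differ by at least $\tau$. In particular, distinct floors are at least $\tau$ apart, and an estimate of a floor or width with error below $\tau/2$ determines it. A target is *known* once the algorithm has its floor and width exactly.

The least coverage that brings every height to at least $h\ge0$ is the vector $\mathbf x(h)$ with
$$x_t(h)=\beta_t(h-\alpha_t)^+ .$$
Let
$$h^*=\max\{h:\mathbf x(h)\in\mathcal P\},\qquad \mathbf p^*=\mathbf x(h^*),\qquad K^*=\{t:\alpha_t<h^*\}.$$
We have $h^*\le 1$ because $x_1(h)=h$. As we will see, $\mathbf p^*$ is optimal, and it can be computed once all of $K^*$ is known.

We learn the targets in order of increasing floor. When the set $K$ is known, we collect about $|K|^{1/3}$ further targets and then measure them together. Groups of this size are large enough to save a logarithmic factor in measuring, and small enough to be cheap to collect.

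## 4 Main Result

Let $k$ be the smallest number of targets that an optimal strategy covers with positive probability.

**Theorem 1.** *In every security game, Algorithm 2 deterministically finds an exactly optimal strategy using $O(k+k\log a/\log(k+1))$ queries. For $n\ge2$ this is $O(L/\log n)$. Given an oracle for linear optimization over $\mathcal P$, the algorithm runs in time polynomial in $n$ and $\log a$.*

Blum et al. motivate their ball hypothesis with a game in which the desired attack occurs only at one very specific coverage vector. Theorem 1 covers such games, because bounded denominators allow that vector to be computed exactly.

The bound cannot be improved, even if the ball hypothesis, randomization and approximation are all allowed again.

**Theorem 2.** *Let $3\le k\le n$ and $a\ge9$. Consider games with $n$ targets and denominators at most $a$, in which some optimal strategy covers at most $k$ targets and every nonempty best-response region contains a ball of radius $2^{-L}$. Any algorithm that finds a $\frac12$-optimal strategy with probability at least $\frac23$ in each such game makes $\Omega(k+k\log a/\log k)$ queries in the worst case.*

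For $n\ge3$ and $a\ge9$, the query complexity of the problem studied in [2] is therefore $\Theta(L/\log n)$, for all $\epsilon\in[0,\frac12]$ and $\delta\in[0,\frac13]$. Unlike the ball hypothesis, the closure assumption on schedules is essential.

**Theorem 3.** *If schedules need not be closed under subsets, there are games with one resource, $O(n)$ schedules and $L=O(n^2)$ in which finding a $\frac12$-optimal strategy with probability $\frac23$ takes $2^{\Omega(n)}$ queries.*

Theorems 2 and 3 are proved in Appendix B. The rest of this section proves Theorem 1, with the proofs of most lemmas in Appendix A. Costs are expressed through the nondecreasing function
$$\varphi(s)=s+\frac{s\log B}{\log(s+1)}\quad(s\ge1),\qquad \varphi(0)=0 .$$
Our goal is a total of $O(\varphi(k))$ queries.

### 4.1 Characteristics of the Optimal Strategy

For a set $K\ni1$, let $\mathbf x^K(h)$ agree with $\mathbf x(h)$ on $K$ and vanish elsewhere. Put $h^K=\max\{h:\mathbf x^K(h)\in\mathcal P\}$ and $\mathbf p^K=\mathbf x^K(h^K)$.

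**Lemma 1.**

1. *Every $\mathbf p\in\mathcal P$ has $\lambda(\mathbf p)\le h^*$.*
2. *The vector $\mathbf p^*$ is optimal, and every optimal $\mathbf p$ satisfies $\mathbf p\succeq\mathbf p^*$. Thus $k=|K^*|$.*
3. *We have $h^*>0$. If $0\le h<h^*$, then $\mathbf x(h)+c\mathbf 1\in\mathcal P$ for some $c>0$.*
4. *We have $h^K\ge h^*$. If $K\supseteq K^*$, then $\mathbf p^K=\mathbf p^*$.*

### 4.2 Measuring Many Targets at Once

In this subsection, fix $\mathbf y\in\mathcal P$, a height $h\le\lambda(\mathbf y)$, and a set $S\subseteq T\setminus\{1\}$. Note that $y_1\ge h$. Every query is obtained by lowering coordinates of $\mathbf y$, and is therefore implementable.

**Lemma 2.** *Let $0<V\le h$. Suppose we are given $z_t\in[0,y_t]$ with $H_t(z_t)\in[h-V,h]$ for each $t\in S$. For any integer $N\ge1$, at most $N+|S|$ queries produce estimates $g_t$ with $0\le g_t-H_t(z_t)\le V/N$ for all $t\in S$.*

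*Proof.* Define marks $\mu_j=h-V+jV/N$. Initially all members of $S$ are *pending*. For $j=1,\dots,N-1$, repeat the following query. Target 1 gets coverage $\mu_j$, each pending $t$ gets $z_t$, and every other $t$ gets $y_t$.

Targets of the last kind have height at least $h>\mu_j$, so the response is a pending target or target 1. If it is a pending $t$, then $H_t(z_t)\le\mu_j$. In that case set $g_t=\mu_j$ and remove $t$ from the pending set. If it is target 1, then every pending target has height at least $\mu_j$, and we move to the next mark. Targets still pending at the end receive $g_t=\mu_N=h$.

A target with $g_t=\mu_j$ has $H_t(z_t)\in[\mu_{j-1},\mu_j]$. Each query disposes of a target or a mark. ∎

Two applications of Lemma 2 give two approximate points on each line $H_t$. Extrapolating from them brings all the heights closer to $h$, and we can then repeat with a finer ruler.

**Lemma 3.** *Let $0<W\le h$, and suppose $\alpha_t\in[h-W,h]$ for all $t\in S$. Then $O(\varphi(|S|))$ queries produce numbers $\ell_t\ge0$ with $0\le x_t(h)-\ell_t\le\eta W$ for all $t\in S$.*

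The error scales with $W$, while the cost does not depend on $W$. This is why thin regions cause no difficulty.

### 4.3 Finding New Targets

**Definition 1.** A *state* is a pair $(K,\alpha)$ in which $\alpha<h^*$ is the floor of some target, $K=\{t:\alpha_t\le\alpha\}$, and all targets in $K$ are known.

A *pool* for this state is a pair $(S,\mathbf y)$ with $S\subseteq T\setminus K$ and $\mathbf y\in\mathcal P$, such that some $j\in S$ has the following properties:

- $y_j=0$, and $j$ is a best response to $\mathbf y$;
- $\alpha_t\le\alpha_j$ for $t\in S$, and $\alpha_t\ge\alpha_j$ for $t\notin K\cup S$.

The *level* of the pool is $\alpha_j=\lambda(\mathbf y)$, which lies in $(\alpha,h^*]$.

In every state $K\subseteq K^*$, and the algorithm can compute $\mathbf x(\alpha)$. The following procedure searches for a pool. It moves all known targets as a single block.

---

**Algorithm 1** EXPLORE$(K,\alpha)$

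1. Set $M\leftarrow\lceil|K|^{1/3}\rceil$, $S\leftarrow\emptyset$ and $\boldsymbol\ell\leftarrow\mathbf x(\alpha)$. The *blocks* are $K$, with direction $\sum_{t\in K}\beta_t\mathbf e_t$, and each singleton $\{t\}\subseteq S$, with direction $\mathbf e_t$.
2. While $|S|<M$ and this call has made fewer than $M+\lceil M^2\ln(2/\tau)\rceil$ queries:
   - (a) For each block $i$, with direction $\mathbf d^i$, compute $q_i=\max\{q\ge0:\boldsymbol\ell+q\mathbf d^i\in\mathcal P\}$.
   - (b) Query $\mathbf p=\boldsymbol\ell+\frac1M\sum_iq_i\mathbf d^i$.
   - (c) If the response lies in block $i$, *advance* that block: $\boldsymbol\ell\leftarrow\boldsymbol\ell+\frac1Mq_i\mathbf d^i$.
   - (d) Otherwise, add the response to $S$ and set $\mathbf y\leftarrow\mathbf p$.
3. Return $S$, together with $\mathbf y$ if $S\ne\emptyset$. The call is *full* if $|S|=M$.

---

The next lemma is the heart of the analysis. It shows that a call can be long only if the remaining floors are close to $h^*$ or above it.

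**Lemma 4.** *All queries of Algorithm 1 are implementable. If $S\neq\emptyset$, then $(S,\mathbf y)$ is a pool whose level is the floor of the last target added. If the call makes $Q$ queries, then every $t\notin K$ that is uncovered in all of them satisfies*
$$h^*-\alpha_t\le(h^*-\alpha)\,e^{-(Q-M)/M^2}.\tag{1}$$

*Proof.* We maintain two invariants: $\boldsymbol\ell\preceq\mathbf p^*$, and the targets of each block have a common height at $\boldsymbol\ell$, which lies in $[\alpha,h^*]$. Both hold initially.

There are at most $M$ blocks whenever a query is made. So $\mathbf p$ is a convex combination of $\boldsymbol\ell$ and the points $\boldsymbol\ell+q_i\mathbf d^i$, and it lies in $\mathcal P$. After an advance, $\boldsymbol\ell$ agrees with $\mathbf p$ on the advanced block, whose height is then $\lambda(\mathbf p)\le h^*$. A newly added target $t$ has height $\alpha_t=\lambda(\mathbf p)\in(\alpha,h^*]$. Both invariants are therefore preserved.

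A target joins $S$ by being attacked when all targets outside the current $K\cup S$ are uncovered. It thus has the smallest floor among them, which proves the claim about the pool.

Define the *gap* of a block to be $h^*$ minus its height at $\boldsymbol\ell$. A gap starts at no more than $h^*-\alpha$. Raising block $i$ to height $h^*$ keeps the vector below $\mathbf p^*$, and hence in $\mathcal P$. So the step $q_i\mathbf d^i$ raises the block's height by at least its gap. By linearity, each advance multiplies that gap by at most $1-1/M\le e^{-1/M}$.

If $Q\le M$, then (1) follows from $\alpha_t>\alpha$. Otherwise, at least $Q-M$ queries are advances, and they are shared among at most $M$ blocks. Some block is therefore advanced at least $(Q-M)/M$ times. At the query $\mathbf p$ of its last advance,
$$h^*-\lambda(\mathbf p)\le(h^*-\alpha)e^{-(Q-M)/M^2}.$$
Since $p_t=0$, we have $\alpha_t\ge\lambda(\mathbf p)$, which gives (1). ∎

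### 4.4 The Algorithm

Two procedures based on Lemma 3 turn a pool into a new state. The first deals with targets that share a floor.

**Lemma 5.** *Suppose we are given a floor $\alpha\le h^*$ and a set $K\ni1$ of known targets with $\{t:\alpha_t<\alpha\}\subseteq K\subseteq\{t:\alpha_t\le\alpha\}$. There is a procedure* COMPLETE *with the following behavior. If $\alpha=h^*$, it outputs $\mathbf p^*$ without queries. Otherwise it returns the state $(K',\alpha)$ after $O(1+\varphi(|K'\setminus K|))$ queries.*

**Lemma 6.** *Suppose we are given a state $(K,\alpha)$ and a pool $(S,\mathbf y)$, whose level $\alpha'$ need not be known. There is a procedure* ABSORB *with the following behavior. If $\alpha'=h^*$, it outputs $\mathbf p^*$ after $O(\varphi(|S|))$ queries. Otherwise it returns the state $(K',\alpha')$, with $K'\supseteq K\cup S$, after $O(\varphi(|K'\setminus K|))$ queries.*

---

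**Algorithm 2** LEARN (halts as soon as a subroutine outputs $\mathbf p^*$)

1. Query $\mathbf 0$ and call the response target 1. Set $(K,\alpha)\leftarrow$ COMPLETE$(\{1\},0)$.
2. Repeat the following, stopping after the first iteration in which EXPLORE is not full:
   - (a) Run EXPLORE$(K,\alpha)$.
   - (b) If $S\ne\emptyset$, update $(K,\alpha)$ by applying ABSORB to $(S,\mathbf y)$.
3. Query $\mathbf p^K$. If the response $j$ is outside $K$, update $(K,\alpha)$ by applying ABSORB to $(\{j\},\mathbf p^K)$.
4. Return $\mathbf p^K$ for the current $K$.

---

**Theorem 1** (restated). *Algorithm 2 finds the optimal strategy $\mathbf p^*$ using $O(k+k\log a/\log(k+1))$ queries, and it runs in polynomial time given a linear optimization oracle for $\mathcal P$.*

*Proof.* **Correctness.** An early halt is correct by Lemmas 5 and 6, so suppose that none occurs. Each full call enlarges $K$, so step 2 ends, with a call that exhausts its query limit. By (1) and $h^*\le1$, every target outside $K$ at the start of step 3 has floor at least $h^*-\tau/2$.

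At $\mathbf p^K$, all targets of $K$ have height $h^K\ge h^*$, and all others are uncovered. If the response is in $K$, then every other floor is at least $h^*$, so $K\supseteq K^*$. If the response is $j\notin K$, then $(\{j\},\mathbf p^K)$ is a pool. After it is absorbed, every remaining floor is at least $\alpha_j+\tau>h^*$, so again $K\supseteq K^*$. By Lemma 1, step 4 returns $\mathbf p^*$.

**Cost of exploring.** Let there be $E$ calls to EXPLORE. Suppose call $e$ starts from the state $(K_e,\alpha^{(e)})$, has parameter $M_e$, and makes $Q_e$ queries. Put $G_e=h^*-\alpha^{(e)}\in(0,1]$. Since $K_e\subseteq K^*$, we have $M_e\le\bar M:=\lceil k^{1/3}\rceil$.

Each call $e<E$ is full. Its last target has floor $\alpha^{(e+1)}$ and is uncovered throughout the call. So (1) gives
$$Q_e\le M_e+\bar M^2\ln(G_e/G_{e+1}).$$
Also $s_e:=|K_{e+1}\setminus K_e|\ge M_e$, whence $\sum_{e<E}M_e\le k$. If $E\ge3$, then $G_{E-1}>\alpha^{(E)}-\alpha^{(E-1)}\ge\tau$, and telescoping yields
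$$\sum_{e\le E-2}Q_e\le k+\bar M^2\ln(1/\tau).$$
The remaining calls, at most two, obey the query limit. The total is $O(k+k^{2/3}\log B)=O(\varphi(k))$.

**Cost of measuring.** For $e<E$, the call to ABSORB costs $O(\varphi(s_e))$. Since $|K_e|\le M_e^3\le s_e^3$, we have $|K_{e+1}|+1\le(s_e+1)^3$. Consequently,
$$\sum_{e<E}\frac{s_e}{\log(s_e+1)}\le3\sum_{e<E}\frac{s_e}{\log(|K_{e+1}|+1)}\le3\sum_{i=1}^k\frac1{\log(i+1)}=O\Big(\frac k{\log(k+1)}\Big).$$
Together with $\sum_{e<E}s_e\le k$, this gives $\sum_{e<E}\varphi(s_e)=O(\varphi(k))$.

There remain the initial COMPLETE and at most two calls to ABSORB. Each costs $O(\varphi(k))$, because every state has at most $k$ targets and every pool has at most $\bar M\le k$.

Finally, $\log B=1+3\log a$ gives the stated bound, and $\varphi(k)\le\varphi(n)=O(L/\log n)$ for $n\ge2$. The running time is checked in Appendix A.5. ∎

## 5 Discussion

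Algorithm 2 never reads the defender's payoffs, so its output is optimal for all of them at once. Because the output is exact, a defender who goes on to play it has total regret $O(\varphi(k))$ over any horizon, provided the attacker best-responds and breaks ties in the defender's favor.

The oracle in Theorem 1 finds a deployment of maximum weight. Xu [11] showed that, for any fixed family of deployments, this problem is polynomial-time equivalent to computing optimal commitments with *known* payoffs. Our learner is therefore efficient whenever the full-information problem is.

Our results concern the model of [2], with linear payoffs of bounded precision and exact best responses. CLINCH also handles nonlinear payoffs and approximate responses, and we claim no improvement there. We leave open whether the factor $\log k$ can still be saved when the attacker sometimes makes mistakes.

# Appendix

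## A Omitted Proofs

### A.1 Proof of Lemma 1

(1) We have $\mathbf p\succeq\mathbf x(\lambda(\mathbf p))$, so $\mathbf x(\lambda(\mathbf p))\in\mathcal P$.

(2) At $\mathbf p^*$, target $t$ has height $\max(\alpha_t,h^*)$. The best responses there are thus the targets with $\alpha_t\le h^*$. If $t$ is a best response to any $\mathbf p\in\mathcal P$, then $\alpha_t\le H_t(p_t)\le h^*$. So $p_t\le p_t^*$, and $t$ is also a best response to $\mathbf p^*$. This proves that $\mathbf p^*$ is optimal.

If $\mathbf p$ is optimal and induces an attack on $t$, strict monotonicity of $U_d$ forces $p_t=p^*_t$. Then $\lambda(\mathbf p)=h^*$, and so $\mathbf p\succeq\mathbf p^*$.

For the remaining parts, suppose that $\mathbf x(h)\preceq\theta\mathbf p$ with $\mathbf p\in\mathcal P$ and $0\le\theta<1$. Since $\frac1n\mathbf 1\in\mathcal P$, convexity and downward closure give $\mathbf x(h)+c\mathbf 1\in\mathcal P$ for $c=(1-\theta)/n$. Moreover $\mathbf x(h+c/B)\preceq\mathbf x(h)+c\mathbf 1$, so $h<h^*$. We apply this observation together with the inequality
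$$(h-\alpha_t)^+\le\tfrac h{h'}(h'-\alpha_t)^+\qquad(0\le h<h').$$

(3) Taking $h=\theta=0$ gives $h^*>0$. For $h<h^*$, take $\mathbf p=\mathbf p^*$ and $\theta=h/h^*$.

(4) From $\mathbf x^K(h^*)\preceq\mathbf p^*$ we get $h^K\ge h^*$. If $K\supseteq K^*$, then $\mathbf x^K(h^*)=\mathbf x(h^*)$. Were $h^K>h^*$, we would have $\mathbf x(h^*)\preceq(h^*/h^K)\mathbf p^K$, and the observation would give $h^*<h^*$. ∎

### A.2 Proof of Lemma 3

Assume $s=|S|\ge1$. Let $m=\lceil\sqrt{s+1}\rceil$ and $R=\lceil8\log B/\log m\rceil$, so that $m^R\ge B/\eta$. For each $t\in S$ we maintain an interval $[\ell_t,r_t]\subseteq[0,y_t]$ containing $x_t(h)$. Initially it is $[0,\min(y_t,BW)]$, and all targets are *active*. Note that $H_t(x_t(h))=h$.

We perform rounds $i=0,\dots,R-1$. With $V=W/m^i$, the invariant at the start of round $i$ is that $H_t(\ell_t)\ge h-V$ for every active $t$. It holds for $i=0$. Each round has two parts.

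*Shrinking.* For each active $t$, repeat the following. If $r_t-\ell_t\le\eta W$, deactivate $t$ and stop. Otherwise, let $z_t=\ell_t+(r_t-\ell_t)/m$, and query $\mathbf y$ with coordinate 1 lowered to $h$ and coordinate $t$ lowered to $z_t$.

- If the response is $t$, then $H_t(z_t)\le h$. Keep $z_t$ and stop.
- Any other response has height at least $h$, so $H_t(z_t)\ge h$. Set $r_t\leftarrow z_t$ and continue.

*Extrapolating.* For each target that is still active, $H_t(\ell_t)$ and $H_t(z_t)$ both lie in $[h-V,h]$. Estimate all these values with two applications of Lemma 2, taking $N=2m^2$. Let $f_t$ be the affine function through the two estimates for $t$, and let $e_0,e_1\in[0,V/N]$ be their errors.

A point of $[\ell_t,r_t]$ has the form $\ell_t+\theta(z_t-\ell_t)$ with $0\le\theta\le m$. At that point,
$$|f_t-H_t|=|(1-\theta)e_0+\theta e_1|\le\frac{mV}{N}=\frac V{2m}.$$
Replace $\ell_t$ by the smallest point of $[\ell_t,r_t]$ at which $f_t\ge h-V/(2m)$. The point $x_t(h)$ meets this condition, so the new $\ell_t$ exists and is at most $x_t(h)$. It also satisfies $H_t(\ell_t)\ge h-V/m$, which restores the invariant.

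Deactivated targets have the required accuracy. A target that is active at the end has $x_t(h)-\ell_t\le\beta_tW/m^R\le\eta W$.

Intervals never grow, and each update of $r_t$ divides the length by $m$. So each target has at most $R$ such updates in total. Apart from these, a round makes at most $s+2(2m^2+s)=O(s)$ queries. The total is $O(sR)=O(\varphi(s))$. ∎

### A.3 Proof of Lemma 5

The vector $\mathbf x(\alpha)$ is supported on $K$, so it is known. Without making queries, compute the largest $\sigma\in[0,\tau/2]$ for which
$$\mathbf y:=\mathbf x(\alpha)+B\sigma\mathbf 1\in\mathcal P.$$
If $\sigma=0$, then $\alpha=h^*$ by Lemma 1(3), and we output $\mathbf x(\alpha)$. If $\sigma>0$, then $\beta_t\le B$ gives $\lambda(\mathbf y)\ge\alpha+\sigma$, and so $\alpha<h^*$.

In the second case, start with $S=\emptyset$ and repeat the following query. Target 1 gets $\alpha+\sigma$, every other $t\in K\cup S$ gets $y_t$, and the rest get 0. This vector lies below $\mathbf y$.

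A response $t\notin K\cup S$ has $\alpha\le\alpha_t\le\alpha+\sigma<\alpha+\tau$. Hence $\alpha_t=\alpha$, and we add $t$ to $S$. A response in $K\cup S$ has height greater than $\alpha$. It shows that no further target has floor $\alpha$, and we stop. This takes $|S|+1$ queries.

Now apply Lemma 3 to $S$ with $h=\alpha+\sigma$ and $W=\sigma$. Since $x_t(h)=\beta_t\sigma$, the number $\ell_t/\sigma$ is within $\eta<\tau/2$ of $\beta_t$ and determines it. Return $(K\cup S,\alpha)$. ∎

### A.4 Proof of Lemma 6

We first find $\alpha'=\lambda(\mathbf y)\in[0,y_1]$. Query $\mathbf y$ with coordinate 1 lowered to $g$. The minimum height among the other targets is still $\alpha'$, attained by the target $j$ of Definition 1. So the response 1 implies $g\le\alpha'$, and any other response implies $g\ge\alpha'$. Bisection and rounding determine $\alpha'$ with $O(\log B)=O(\varphi(1))$ queries. Note that $\tau\le\alpha'\le1$.

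Apply Lemma 3 to $S$ with $h=W=\alpha'$, obtaining numbers $\ell_t$. If $\alpha_t=\alpha'$, then $\ell_t=0$. If $\alpha_t<\alpha'$, then $x_t(\alpha')\ge\tau/B>\eta$, so $\ell_t>0$. This identifies $S'=\{t\in S:\alpha_t<\alpha'\}$.

The floors in $S'$ are at most $\alpha'-\tau$. We may therefore apply Lemma 3 to $S'$ with $h=W=\alpha'-\tau/2$, obtaining numbers $\ell'_t$. For $t\in S'$ we have $|\ell_t-\ell'_t-\beta_t\tau/2|\le\eta$. Using $B\ge2$, it follows that
$$\Big|\frac{2(\ell_t-\ell_t')}\tau-\beta_t\Big|\le2B^{-5}<\frac\tau2,\qquad\Big|\alpha'-\frac{\ell_t}{\beta_t}-\alpha_t\Big|\le B^{-6}<\frac\tau2 .$$
The first inequality determines $\beta_t$, and the second then determines $\alpha_t$.

By the definition of a pool, $K\cup S'=\{t:\alpha_t<\alpha'\}$. Finish by running COMPLETE$(K\cup S',\alpha')$. The earlier steps cost $O(\varphi(|S|))$ queries. If a state $(K',\alpha')$ is returned, then $S\subseteq K'\setminus K$, and Lemma 5 gives the stated bound. ∎

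### A.5 Running Time

We use the following facts from [3, Chapter 6]. Given a linear optimization oracle for a $0/1$ polytope, one can in polynomial time find the last point of the polytope on a rational ray starting inside it. One can also write any rational point of the polytope as a convex combination of at most $n+1$ vertices.

The first fact lets us compute $q_i$, $\sigma$ and $h^K$; for the last, note that $\mathbf x^K(h)$ is affine in $h\ge\alpha$. The second fact converts queries into mixed strategies. Rounding is done with continued fractions.

It remains to bound the lengths of the numbers. The facets of $\mathcal P$ have integer descriptions with $\mathrm{poly}(n)$ bits. An advance in EXPLORE therefore multiplies a common denominator of $\boldsymbol\ell$ by an integer with $\mathrm{poly}(n,\log a)$ bits. In Lemma 3, each new endpoint is a convex combination of the old endpoints, with coefficients of denominator at most $mN$. There are polynomially many such steps, and each new state is again described by fractions of denominator at most $B$. All numbers thus have polynomial length. ∎

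## B Lower Bounds

Both constructions have a special target, the *decoy*. The defender's payoff at coverage $z$ is $z$ for the decoy and $z/2-1\le-\frac12$ for every other target. The optimal value will be positive, so every $\frac12$-optimal strategy must induce an attack on the decoy.

In each proof we fix the algorithm's random choices by averaging. This gives a deterministic algorithm that makes at most $q$ queries and succeeds on at least $\frac23$ of the finite family under consideration.

### B.1 Proof of Theorem 2

Let $r=\lfloor(k-1)/2\rfloor\ge k/4$ and $N=\lfloor a/3\rfloor\ge3$. The *active* targets are the decoy 0 and $r$ pairs $i^+,i^-$. The other targets are *idle*. Each pair shares one resource, which covers at most one of its two targets. Every other target has its own resource. For a hidden $\theta\in\{1,\dots,N-1\}^r$, set
$$U_a(0,z)=\frac1{3N}-z,\qquad U_a(i^+,z)=\frac{\theta_i}N-z,\qquad U_a(i^-,z)=1-\frac{\theta_i}N-z,$$
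and let $U_a(t,z)=-(1+z)/2$ for idle $t$.

The two attacker payoffs in a pair always have a nonnegative sum, so idle targets are never attacked. The vector $\mathbf p^*$ gives every active target attacker payoff 0. It covers $2r+1\le k$ targets and has value $1/(3N)>0$.

To check the ball condition for an active $t$, put $c=1/(9N)$. Cover $t$ with probability $p_t^*-2c$, every other active $t'$ with probability $p_{t'}^*-c$, and idle targets with probability $\frac12$. Every vector within distance $c/3$ of this one is implementable and has $t$ as its unique best response. Moreover $c/3\ge1/(9a)\ge(na)^{-n}=2^{-L}$.

Suppose the decoy is attacked at $\mathbf p$. Then both payoffs in each pair are at most $1/(3N)$. Together with $p_{i^+}+p_{i^-}\le1$, this gives $|p_{i^+}-\theta_i/N|\le1/(3N)$ for all $i$. So any one output is correct for at most one $\theta$.

*The term $k\log a/\log k$.* This is the usual counting argument. There are at most $k$ possible responses, so
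$$k^q\ge\tfrac23(N-1)^r\ge(N-1)^{0.4r}.$$
Hence $q=\Omega(k\log a/\log k)$.

*The term $k$.* Now use the subfamily $\theta\in\{1,2\}^r$. Introduce a *card* for each $(i,b)$ with $b\in\{1,2\}$, and one for the decoy. The decoy's card and the cards $(i,\theta_i)$ are *present*, and the other $r$ cards are *absent*.

For a given query, the attacker ranks targets by his own payoff, then by the defender's payoff, then by a fixed order. The defender's payoff may be evaluated at the query or, as in [2], at $\mathbf p^*$. In either case the ranking key of $i^\pm$ depends only on the query and on $\theta_i$. Give the card $(i,b)$ the better of the keys of its two targets when $\theta_i=b$, and order cards with equal keys arbitrarily but in a fixed way. The query then orders all the cards independently of $\theta$, and the highest present card determines the response.

Reveal this card to the algorithm, which can only help it, and discard the absent cards ranked above it. Given the history, the revealed card is determined by the number of newly discarded cards. Over $q$ queries these numbers sum to at most $r$. There are thus at most $\binom{r+q}q$ transcripts, and so
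$$\binom{r+q}q\ge\tfrac23\,2^r\ge2^{0.4r}.$$
If $q\le r/32$, the left side is at most $(33e)^{r/32}<2^{0.4r}$. Hence $q>r/32=\Omega(k)$. ∎

### B.2 Proof of Theorem 3

We hide the decoy's region in one of exponentially many places, in the spirit of the lower bound of [8] for general Stackelberg games. The places lie along the parabola $f(z)=z(1-z)$, which we encode by its classical tent-map expansion (see, e.g., [12]). The identity behind that expansion is
$$4f(z/2)=z+f(z).$$

*The game.* Let $d$ be large and $\kappa=2^{-3d}$. Take $m=2d+2$ variables $z_0,\dots,z_d,y_0,\dots,y_d$. The single resource has four *positive* and four *negative* schedules for each variable. The *mass* of a schedule or target is $4m$ times its probability of being chosen or covered, so the schedules have total mass $4m$. The *value* of a variable is the mass of its first positive schedule. We specify each target by listing the schedules that contain it.

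A *guard with threshold $c$* is a target with attacker payoff $(c-\text{mass})/(8m)$. For every positive and negative schedule of the same variable, include a guard with threshold 1 that lies in just those two. Also include one guard for each of the following inequalities, where $1\le j\le d$:
$$\begin{aligned}(1-z_j)+2z_{j-1}&\ge1,&(1-z_j)+2(1-z_{j-1})&\ge1,\\4(1-y_{j-1})+z_j+y_j&\ge4,&(1-y_d)&\ge1.\end{aligned}\tag{2}$$
Its threshold is the right-hand side. A term $bu$ places it in $b$ positive schedules of $u$, and a term $b(1-u)$ places it in $b$ negative ones.

There are two further targets. The *sentinel* lies only in the first positive schedule of $y_0$, and has attacker payoff $\kappa(1-y_0)$. The decoy lies only in the first positive schedule of $z_0$. For a hidden $\theta\in\{i2^{-d}:0<i<2^{d-1}\}$, its attacker payoff is
$$\kappa\big(1+\kappa-\theta^2-(1-2\theta)z_0\big)=\kappa\big(1+\kappa-f(z_0)-(z_0-\theta)^2\big).$$
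All attacker payoffs are linear, strictly decreasing in coverage, and in $[-1,1]$. We have $n=\Theta(d)$ and $\log a=O(d)$.

*The decoy can be attacked.* Set $z_0=\theta$, $z_j=2\min(z_{j-1},1-z_{j-1})$ and $y_j=f(z_j)$. Give each positive schedule of a variable $u$ mass $u$, and each negative one mass $1-u$. Since $z_d\in\{0,1\}$, the identity above shows that (2) holds. So every guard has payoff at most 0. The decoy's payoff is positive and exceeds the sentinel's. The optimal value is therefore positive.

*An attack on the decoy determines $\theta$.* Suppose the decoy is a best response, and put $\xi=m^2\kappa$. The decoy's payoff is at most $2\kappa$, so each guard's mass falls short of its threshold by at most $16m\kappa$.

Any pair consisting of a positive and a negative schedule of one variable extends to a partition of all schedules into $4m$ such pairs. The total mass is $4m$, so every such pair has mass $1\pm O(\xi)$. Hence the negative schedules of $u$ have mass $1-u\pm O(\xi)$, and the positive ones have mass $u\pm O(\xi)$. All values thus lie in $[0,1+O(\xi)]$ and satisfy (2) up to $O(\xi)$, with absolute implied constants.

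The first two inequalities of (2) give $z_j/2\le\min(z_{j-1},1-z_{j-1})+O(\xi)$. Since $f$ is symmetric about $\frac12$ and increasing below $\frac12$, we get $f(z_j/2)\le f(z_{j-1})+O(\xi)$. The third inequality and the identity now yield
$$y_{j-1}-f(z_{j-1})\le\tfrac14\big(y_j-f(z_j)\big)+O(\xi).$$
The fourth inequality gives $y_d-f(z_d)\le O(\xi)$. Summing a geometric series, we obtain $y_0-f(z_0)\le O(\xi)$. Comparing the decoy with the sentinel then gives
$$(z_0-\theta)^2\le\kappa+y_0-f(z_0)\le O(d^22^{-3d}).$$
For large $d$, this implies $|z_0-\theta|<2^{-d-1}$.

*Conclusion.* Each strategy makes the decoy a best response for at most one $\theta$. For all other $\theta$ it receives one and the same response, when ties are broken by the defender's payoff at the query and then by index. Follow the algorithm along these default responses. It can succeed only for a $\theta$ singled out by one of these queries or by the final output. Hence $q+1\ge\frac23(2^{d-1}-1)$, and $q=2^{\Omega(n)}$. ∎
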